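# A Short Proof for the Constrained Minimax Search of a Stationary Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dambreville and Le Cadre solved by nested bisection a search game on finitely many cells, with decreasing, strictly convex, smooth nondetection functions and with bounds on the strategies of both players. Their justification uses a table of seventeen subcases and checks at the interfaces between them. We give a short self-contained proof of their optimality conditions, of their monotonicity and continuity properties, and of the correctness of their algorithm. Three medians replace the table. One inequality and one bisection lemma do the rest, and they also give the existence of a saddle point. The searcher's multiplier is allowed to vanish, which an example shows to be necessary.

**Keywords:** search theory; search game; resource allocation; saddle point; bisection

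## NOTATIONS

$\varphi(x)$, $\Phi_o$: Effort in cell $x$, and prescribed total effort

$\alpha(x)$, $A_o$: Target probability in cell $x$, and prescribed total probability

$p_x(f)$: Probability of missing a target in cell $x$ under effort $f$

$\Sigma w$: Sum of $w(x)$ over all cells

$\operatorname{med}(l,t,h)$: Median of three numbers, equal to $\min(\max(l,t),h)$ when $l\le h$

## 1. INTRODUCTION

In the search theory founded by Koopman [6], a limited effort is shared among the possible locations of a target. De Guenin [3] treated the case of a known target distribution, and Nakai [7] the game in which the target chooses its distribution freely. Dambreville and Le Cadre [2] joined these two problems by confining each player's strategy between a lower and an upper bound.

Their main result, which they do not label as a theorem, is that a three-step bisection algorithm on two multipliers $\eta,\lambda$ yields a saddle point. It comes with three structural statements:

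- the optimality conditions [2, Eq. (10)];
- the form, monotonicity and continuity of the solutions of these conditions [2, Eqs. (11)–(16), Proposition 2];
- the monotonicity that remains once $\eta$ is eliminated [2, Proposition 3].

These are Propositions 1–3 below, and the main result is Theorem 1.

The proof in [2] takes the existence of a saddle point from the theory of convex games and applies the Karush–Kuhn–Tucker theorem. It then intersects two curves in seventeen subcases. Monotonicity and continuity are checked within and between the subcases, with most checks left to the reader. We know of no later proof.

Here the searcher's condition is substituted into the target's, which leaves two inequalities in one unknown. Their solution is a median formula in which monotonicity and continuity are visible. The third statement follows, in a stronger form, by adding two saddle inequalities. No minimax theorem, duality theorem or result of [2] is used.

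One statement has to be corrected. In [2] the multiplier $\eta$ is asserted to be negative, but it can be forced to vanish when the target's lower bound has zeros (Section 5.1). We therefore allow $\eta=0$. Where the multipliers are negative, our statements and algorithm specialize to those of [2].

The model, the two multipliers and the algorithm are due to [2], and our general tools are classical. Lemma 1 is Gibbs' lemma (see the survey [8]), and the sufficiency of multipliers is Everett's argument [4]. Inequality (8) is the monotonicity of saddle operators [9]. Lemma 2 is the intermediate value theorem for interval-valued maps, and a similar bisection over zero-sum games appears in [1]. Averaging two bracketing solutions, as in Section 5.3, is familiar from Lagrangian relaxation [5]. A one-sided analogue of formula (4) occurs in a power allocation problem [10, Theorem 1].

## 2. BOUNDING CONSTRAINTS

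**Definition.** Let $E$ be a finite nonempty set of cells. Real functions $0\le\alpha_1\le\alpha_2$ and $0\le\varphi_1\le\varphi_2$ on $E$ are given, with

$$\Sigma\alpha_1\le A_o\le\Sigma\alpha_2,\qquad \Sigma\varphi_1\le\Phi_o\le\Sigma\varphi_2 .$$

On $[\varphi_1(x),\varphi_2(x)]$, the function $p_x$ is positive and continuously differentiable, and $p_x'$ is negative and strictly increasing. These hypotheses hold throughout. They are implied by those of [2], namely $p_x>0$, $p_x'<0$ and $p_x''>0$.

Let $B$ be the box of pairs $(\alpha,\varphi)$ with $\alpha_1\le\alpha\le\alpha_2$ and $\varphi_1\le\varphi\le\varphi_2$. A pair in $B$ is *feasible* if $\Sigma\alpha=A_o$ and $\Sigma\varphi=\Phi_o$. The target maximizes, and the searcher minimizes,

$$P(\alpha,\varphi)=\sum_{x\in E}\alpha(x)\,p_x(\varphi(x)).$$

A *saddle point* is a feasible pair $(\alpha,\varphi)$ such that $P(\beta,\varphi)\le P(\alpha,\psi)$ for all feasible $(\beta,\psi)$.

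**Range of the multipliers.** Put

$$\eta_{\min}=\min_x\alpha_2(x)p_x'(\varphi_1(x)),\qquad \eta_{\max}=\max_x\alpha_1(x)p_x'(\varphi_2(x))\le0,$$

and fix $\bar\lambda>\max_xp_x(\varphi_1(x))$. Let $I=[\eta_{\min},\eta_{\max}]$ and $J=[0,\bar\lambda]$. For every pair in $B$ and every cell,

$$\alpha(x)p_x'(\varphi(x))\in I,\qquad 0<p_x(\varphi(x))<\bar\lambda. \tag{1}$$

## 3. OPTIMALITY CONDITIONS

### 3.1. Deriving the Conditions

**The priced game.** Put $L_{\eta\lambda}(\alpha,\varphi)=P(\alpha,\varphi)-\lambda\Sigma\alpha-\eta\Sigma\varphi$. Let $S(\eta,\lambda)$ be the set of $(\alpha,\varphi)\in B$ such that

$$L_{\eta\lambda}(\beta,\varphi)\le L_{\eta\lambda}(\alpha,\psi)\quad\text{for all }(\beta,\psi)\in B. \tag{2}$$

The left side minus the right side is convex in $(\alpha,\varphi)$ and continuous in $(\eta,\lambda,\alpha,\varphi)$. Hence *each $S(\eta,\lambda)$ is convex, and the graph of $S$ is closed*.

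Condition (2) says that $\alpha$ and $\varphi$ are best replies to each other. Since $L_{\eta\lambda}$ is a sum over cells, this means that for every $x$:

- **(H)** $\varphi(x)$ minimizes $f\mapsto\alpha(x)p_x(f)-\eta f$ on $[\varphi_1(x),\varphi_2(x)]$;
- **(Λ)** $\alpha(x)$ maximizes $a\mapsto a\,(p_x(\varphi(x))-\lambda)$ on $[\alpha_1(x),\alpha_2(x)]$.

For $\eta<0$, these conditions describe the curves $H^x_\eta$ and $\Lambda^x_\lambda$ of [2].

**LEMMA 1:** Let each $h_x$ be convex and differentiable on $[l(x),k(x)]$. Suppose that $w$ minimizes $\sum_xh_x(w(x))$ among the functions between $l$ and $k$ with a given sum. Then, for some $\theta$ among the numbers $d_x=h_x'(w(x))$, every $w(x)$ minimizes $h_x(t)-\theta t$ on $[l(x),k(x)]$.

**PROOF OF LEMMA 1:** If $w(y)>l(y)$ and $w(x)<k(x)$, then $d_y\le d_x$, since otherwise a small transfer from $y$ to $x$ would improve $w$. Let $\theta$ be the largest $d_y$ with $w(y)>l(y)$, or $\min_xd_x$ if there is no such $y$. Then $d_x\le\theta$ wherever $w(x)$ can be lowered, and $d_x\ge\theta$ wherever it can be raised. Convexity gives the claim. □

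**PROPOSITION 1:** A feasible pair is a saddle point if and only if it belongs to $S(\eta,\lambda)$ for some $(\eta,\lambda)\in I\times J$. Moreover $\eta<0$, except possibly when $\varphi(x)=\varphi_2(x)$ in every cell where $\alpha(x)>0$.

**PROOF OF PROPOSITION 1:** On feasible pairs $L_{\eta\lambda}-P$ is constant, so (2) is sufficient. Conversely, take a saddle point. Lemma 1 applied to $\varphi$, with $h_x=\alpha(x)p_x$, gives (H) with $\eta=\theta$. Applied to $\alpha$, with $h_x(a)=-a\,p_x(\varphi(x))$, it gives (Λ) with $\lambda=-\theta$. By (1), $(\eta,\lambda)\in I\times J$. The last assertion is (H) at $\eta=0$. □

### 3.2. Inverting the Conditions

**Three medians.** Let $\eta<0$. Fix a cell, drop $x$ from the notation, and write $(a,f)$ for $(\alpha(x),\varphi(x))$. The function $r=-1/p'$ is positive, continuous and strictly increasing. Define

$$F(b)=r^{-1}\big(\operatorname{med}(r(\varphi_1),b,r(\varphi_2))\big),\qquad q(\lambda)=p^{-1}\big(\operatorname{med}(p(\varphi_2),\lambda,p(\varphi_1))\big).$$

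Here $F$ is continuous and nondecreasing on $[-\infty,+\infty]$, and $q$ is continuous and nonincreasing. The function in (H) has derivative $|\eta|-a/r(f)$, so (H) says exactly that

$$f=F(a/|\eta|).$$

The function $p\circ F$ falls continuously and strictly from $p(\varphi_1)$ to $p(\varphi_2)$ on $[r(\varphi_1),r(\varphi_2)]$, and is constant on either side. Thus, for real $b$,

$$p(F(b))>\lambda\iff b<u(\lambda),\qquad p(F(b))<\lambda\iff b>v(\lambda),$$

where $u$ is the right-continuous version, and $v$ the left-continuous version, of its nonincreasing inverse

$$\lambda\mapsto\begin{cases}+\infty&\text{for }\lambda<p(\varphi_2),\\ r(p^{-1}(\lambda))&\text{for }p(\varphi_2)<\lambda<p(\varphi_1),\\-\infty&\text{for }\lambda>p(\varphi_1).\end{cases}$$

In particular $u\le v$, $F\circ u=F\circ v=q$, and $u(\lambda)\ge v(\lambda')$ when $\lambda<\lambda'$.

Now substitute $f=F(a/|\eta|)$ into (Λ). It becomes

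$$a<|\eta|u(\lambda)\Rightarrow a=\alpha_2,\qquad a>|\eta|v(\lambda)\Rightarrow a=\alpha_1 .$$

For $a\in[\alpha_1,\alpha_2]$, the first implication says that $a\ge\alpha_{\min}^{\eta\lambda}$ and the second that $a\le\alpha_{\max}^{\eta\lambda}$, where

$$\alpha_{\min}^{\eta\lambda}=\operatorname{med}\big(\alpha_1,|\eta|u(\lambda),\alpha_2\big)\ \le\ \alpha_{\max}^{\eta\lambda}=\operatorname{med}\big(\alpha_1,|\eta|v(\lambda),\alpha_2\big). \tag{3}$$

A nondecreasing map commutes with medians. So at both ends of this interval, and hence throughout it, $F(a/|\eta|)$ equals

$$\varphi^{\eta\lambda}=\operatorname{med}\big(F(\alpha_1/|\eta|),\,q(\lambda),\,F(\alpha_2/|\eta|)\big). \tag{4}$$

**PROPOSITION 2:** For $\eta<0$, we have $S(\eta,\lambda)=[\alpha_{\min}^{\eta\lambda},\alpha_{\max}^{\eta\lambda}]\times\{\varphi^{\eta\lambda}\}$. The following properties hold in each cell, and also for the sums $A_{\min}^{\eta\lambda}$, $A_{\max}^{\eta\lambda}$, $\Phi^{\eta\lambda}$ of these three functions. First,

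$$\eta<\eta'<0\ \Rightarrow\ \alpha_{\min}^{\eta\lambda}\ge\alpha_{\min}^{\eta'\lambda},\quad\alpha_{\max}^{\eta\lambda}\ge\alpha_{\max}^{\eta'\lambda},\quad\varphi^{\eta\lambda}\le\varphi^{\eta'\lambda}, \tag{5}$$

$$\lambda<\lambda'\ \Rightarrow\ \alpha_{\min}^{\eta\lambda}\ge\alpha_{\max}^{\eta\lambda'},\quad\varphi^{\eta\lambda}\ge\varphi^{\eta\lambda'}. \tag{6}$$

Second, $\varphi^{\eta\lambda}$ is continuous in $(\eta,\lambda)$, and $\alpha_{\min}^{\eta\lambda}$, $\alpha_{\max}^{\eta\lambda}$ are continuous in $\eta$. Third, as $(\eta',\lambda')\to(\eta,\lambda)$, the least distance between $[\alpha_{\min}^{\eta'\lambda'},\alpha_{\max}^{\eta'\lambda'}]$ and $[\alpha_{\min}^{\eta\lambda},\alpha_{\max}^{\eta\lambda}]$ tends to $0$.

**PROOF OF PROPOSITION 2:** The set $S(\eta,\lambda)$ has just been computed. The median is continuous and nondecreasing in its arguments, and the finite values of $u$ and $v$ are positive. So the first two properties are read from (3) and (4). The third holds because $B$ is compact and the graph of $S$ is closed: every cluster point of $\alpha_{\min}^{\eta'\lambda'}$ lies in $[\alpha_{\min}^{\eta\lambda},\alpha_{\max}^{\eta\lambda}]$. □

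**The ends of $I$.** By (1), $\varphi_1$ satisfies (H) at $\eta_{\min}$ whatever $\alpha$ is, and so does $\varphi_2$ at $\eta_{\max}$. Choosing $\alpha$ by (Λ), we find that

$$S(\eta_{\min},\lambda)\text{ contains a pair with }\varphi=\varphi_1,\qquad S(\eta_{\max},\lambda)\text{ contains a pair with }\varphi=\varphi_2. \tag{7}$$

In particular $S(\eta,\lambda)$ is nonempty for all $\eta\in I$, even if $\eta_{\max}=0$.

**Eliminating $\eta$.** One lemma serves for both multipliers.

**LEMMA 2:** Let $Z$ assign a nonempty real interval to each point of a compact interval, and let its graph be compact. Suppose that $Z(s)$ contains a number $\le c$ and $Z(s')$ a number $\ge c$. Pick any number in $Z((s+s')/2)$. Replace $s$ by the midpoint if that number is $\le c$, and replace $s'$ otherwise. Under repetition, $s$ and $s'$ converge to a point $t$ with $c\in Z(t)$. In particular, the union of the values of $Z$ is an interval.

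**PROOF OF LEMMA 2:** Each step preserves the hypothesis and halves the bracket. By compactness, $Z(t)$ contains a number $\le c$ and a number $\ge c$. Being an interval, it contains $c$. □

Now impose the searcher's budget, and define

$$T(\eta,\lambda)=\{(\alpha,\varphi)\in S(\eta,\lambda):\Sigma\varphi=\Phi_o\},\qquad N(\lambda)=\{\eta\in I:T(\eta,\lambda)\ne\emptyset\},$$

$$M(\lambda)=\{\Sigma\alpha:(\alpha,\varphi)\in T(\eta,\lambda)\text{ for some }\eta\in I\}.$$

The graph of $S$ over $I\times J$ is compact. These three sets, and the graphs to which Lemma 2 is applied below, are continuous images of closed subsets of it. So they are compact too.

**PROPOSITION 3:** For each $\lambda\in J$, both $N(\lambda)$ and $M(\lambda)$ are nonempty compact intervals. If $\lambda<\lambda'$, then $\min M(\lambda)\ge\max M(\lambda')$.

**PROOF OF PROPOSITION 3:** Let $(\alpha,\varphi)\in S(\eta,\lambda)$ and $(\alpha',\varphi')\in S(\eta',\lambda')$. Write (2) for each pair, with the other pair as $(\beta,\psi)$, and add. The terms in $P$ cancel, leaving

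$$(\lambda'-\lambda)(\Sigma\alpha'-\Sigma\alpha)\le(\eta'-\eta)(\Sigma\varphi'-\Sigma\varphi). \tag{8}$$

When $\Sigma\varphi=\Sigma\varphi'=\Phi_o$, this is the asserted monotonicity.

Apply Lemma 2 on $I$ to $\eta\mapsto\{\Sigma\varphi:(\alpha,\varphi)\in S(\eta,\lambda)\}$, with $c=\Phi_o$ and the starting pairs (7). The values are intervals by convexity, so $N(\lambda)\neq\emptyset$.

If $\eta$ lies strictly between two points of $N(\lambda)$, then (8) with $\lambda'=\lambda$ gives $\Phi_o\le\Sigma\varphi\le\Phi_o$ on $S(\eta,\lambda)$. Thus $N(\lambda)$ is an interval.

Finally, each $T(\eta,\lambda)$ is convex. So Lemma 2 applies on $N(\lambda)$ to

$$\eta\mapsto\{\Sigma\alpha:(\alpha,\varphi)\in T(\eta,\lambda)\}, \tag{9}$$

and shows that $M(\lambda)$ is an interval. □

## 4. ALGORITHM

**The three steps.**

- i. Find $\lambda_o$ with $A_o\in M(\lambda_o)$, by bisection on $J$.
- ii. Find $\eta_o\in N(\lambda_o)$ such that the interval (9) at $(\eta_o,\lambda_o)$ contains $A_o$. Do so by bisection between two values of $\eta$ at which $\min M(\lambda_o)$ and $\max M(\lambda_o)$ are attained.
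- iii. Take pairs of $T(\eta_o,\lambda_o)$ with least and greatest $\Sigma\alpha$, and return a convex combination of them with $\Sigma\alpha=A_o$.

**THEOREM 1:** Under the hypotheses of Section 2, the bisections in steps i and ii converge to values $\lambda_o$ and $\eta_o$ with the required properties. At these values, step iii returns a saddle point. In particular, the game has a saddle point.

**PROOF OF THEOREM 1:** By (1), condition (Λ) forces $\alpha=\alpha_2$ at $\lambda=0$ and $\alpha=\alpha_1$ at $\lambda=\bar\lambda$. So $M(0)=\{\Sigma\alpha_2\}$ and $M(\bar\lambda)=\{\Sigma\alpha_1\}$ bracket $A_o$. By Proposition 3, step i is Lemma 2 for $M$, and step ii is Lemma 2 for (9). The pair returned by step iii is feasible and lies in the convex set $S(\eta_o,\lambda_o)$. By Proposition 1 it is a saddle point. □

**The form given in [2].** Write $N(\lambda)=[\eta_-(\lambda),\eta_+(\lambda)]$. For negative $\eta\in I$, inequality (8) shows that $\Phi^{\eta\lambda}$ is less than $\Phi_o$ to the left of $N(\lambda)$, equal to $\Phi_o$ on it, and greater to its right. Hence bisection on the sign of $\Phi^{\eta\lambda}-\Phi_o$ computes $\eta_\pm(\lambda)$. These are the two subprocesses of [2].

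Suppose that $\eta_+(\lambda)<0$, as is implicit in [2]. This always holds if $\alpha_1>0$ in every cell. By Proposition 2, $T(\eta,\lambda)=S(\eta,\lambda)$ on $N(\lambda)$, and

$$M(\lambda)=\big[A_{\min}^{\eta_+(\lambda)\lambda},\ A_{\max}^{\eta_-(\lambda)\lambda}\big].$$

Steps i–iii are then those of [2]. With the superscripts $\eta_o\lambda_o$ omitted from the second formula, the output is

$$\varphi_o=\varphi^{\eta_o\lambda_o},\qquad\alpha_o=\alpha_{\min}+\frac{A_o-A_{\min}}{A_{\max}-A_{\min}}\,(\alpha_{\max}-\alpha_{\min}),$$

where $0/0$ is read as $0$.

The four numbers $A_{\min}^{\eta_\pm(\lambda)\lambda}$ and $A_{\max}^{\eta_\pm(\lambda)\lambda}$ belong to $M(\lambda)$. So each of them at $\lambda$ is at least each of them at $\lambda'>\lambda$. This contains the four inequalities of [2, Proposition 3].

## 5. RESULTS

The proof is complete, and it does not depend on this section.

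### 5.1. An Example with a Vanishing Multiplier

Take two cells with $p_x(f)=e^{-f}$, and let

$$\alpha_1=(0,0),\quad\alpha_2=(1,1),\quad A_o=1,\qquad\varphi_1=(0,2),\quad\varphi_2=(1,4),\quad\Phi_o=4.$$

The first cell is always strictly safer for the target. Hence the only saddle point is $\alpha=(1,0)$, $\varphi=(1,3)$. The effort in the second cell is strictly between its bounds, so (H) forces $\eta=\alpha(2)p_2'(3)=0$. These data satisfy all the hypotheses of [2], so the value $\eta=0$ cannot be excluded.

### 5.2. Relation to de Guenin and Nakai

If $\alpha_1=\alpha_2=\alpha$, formula (4) reduces to $F(\alpha/|\eta|)$, which is de Guenin's rule with bounded effort. The middle term $q(\lambda)$ is Nakai's rule of equal nondetection probabilities, also with bounded effort. In general, therefore, the searcher plays Nakai's effort, truncated between de Guenin's efforts for $\alpha_1$ and for $\alpha_2$ at the common multiplier $\eta$.

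### 5.3. Stopping After Finitely Many Steps

Theorem 1 concerns the limits of the bisections, and (3) can jump as $\lambda$ varies. The following variant has an error bound and omits step ii.

- *Inner loop.* Given $\lambda$, start from the pairs (7) and halve $I$ $n$ times as in Lemma 2, using $(\alpha_{\min}^{\eta\lambda},\varphi^{\eta\lambda})$ at each midpoint. If $I$ is a point, skip the halving. Return a convex combination of the two bracketing pairs with $\Sigma\varphi=\Phi_o$.
- *Outer loop.* Start from the inner outputs at $0$ and $\bar\lambda$, whose target components are $\alpha_2$ and $\alpha_1$. Halve $J$ $n$ times, comparing $\Sigma\alpha$ with $A_o$ for the inner output at each midpoint. Return a convex combination of the two bracketing pairs with $\Sigma\alpha=A_o$.

**PROPOSITION 4:** In exact arithmetic, the output $(\alpha,\varphi)$ is feasible, and for every feasible $(\beta,\psi)$,

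$$P(\beta,\varphi)-P(\alpha,\psi)\le2^{-n}\big(\Phi_o(\eta_{\max}-\eta_{\min})+A_o\bar\lambda\big).$$

**PROOF OF PROPOSITION 4:** Feasibility holds by construction. Let $K(y,z)$ be concave in $y$ and convex in $z$ on a product of convex sets. Call $\sup_{y^*,z^*}[K(y^*,z)-K(y,z^*)]$ the *gap* of $(y,z)$.

Let $g$ be affine in $y$. Suppose that $(y,z)$ and $(y',z')$ have gaps at most $\varepsilon$ for $K-tg$ and $K-t'g$ respectively, and that $g(y)\ge0\ge g(y')$. Whenever $g(y^*)=0$,

$$K(y^*,z)-K(y,z^*)\le\varepsilon-tg(y),\qquad K(y^*,z')-K(y',z^*)\le\varepsilon-t'g(y').$$

Average with weights $\theta$ and $1-\theta$ such that $\theta g(y)+(1-\theta)g(y')=0$. By concavity and convexity, the averaged pair has gap at most $\varepsilon+|t-t'|\,|g(y')|$ for $K$ restricted to $g=0$.

For the inner loop, take $y=\varphi$, $K=\lambda\Sigma\alpha-P$, $g=\Sigma\varphi-\Phi_o$, $t=-\eta$ and $\varepsilon=0$. Since $|g(y')|\le\Phi_o$, the gap is at most $\varepsilon_1=2^{-n}\Phi_o(\eta_{\max}-\eta_{\min})$.

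Exchanging the players and the sign of the payoff leaves the gap unchanged. For the outer loop, restrict $\varphi$ to $\Sigma\varphi=\Phi_o$ and take $y=\alpha$, $K=P$, $g=\Sigma\alpha-A_o$, $t=\lambda$ and $\varepsilon=\varepsilon_1$. Since $|g(y')|\le A_o$, the bound follows. □

## 6. CONCLUSION

The solution of the constrained search game rests on the median formulas (3) and (4), on inequality (8), and on the intermediate value property. These give the results of Dambreville and Le Cadre without a table of subcases and without a prior existence theorem. The same argument covers the vanishing multiplier.
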